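# Stability of Projected Momentum Methods on Quadratic Losses

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chen, Jin and Yu (2018) showed that Nesterov's accelerated gradient method (NAG) has uniform stability $O(T^2/n)$ for quadratic losses on a bounded domain. The recursion they analyze does not keep its iterates in the domain. We ask on which domains the bound survives when the iterates are projected, and show that it survives on none. On an interval, the stability is $\Theta(T^3/n)$. On every convex body of dimension at least two, and from every interior starting point, the worst stability over the first $T$ iterates is $e^{\Theta(T)}/n$ for large $n$. For any $\delta>0$, it reaches order $n^{-\delta}$ within $O(\log n)$ iterations. The same instability holds for NAG tuned for strongly convex losses with large condition number, for the heavy ball method with large momentum in the plane, and for FISTA on a Lasso problem with two features. The proof identifies the projected iteration with an inelastic ball bouncing on a vibrating floor.

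## 1 Introduction

Uniform stability measures how much the output of a learning algorithm changes when one of its $n$ training samples is replaced. It bounds the generalization error (Bousquet and Elisseeff, 2002), and Chen, Jin and Yu (2018) showed that it must be traded against convergence speed. For quadratic losses they proved three stability bounds for momentum methods:

- $O(T^2/n)$ for NAG;
- $O(T/n)$ for the heavy ball method (HB);
- $O(1/n)$, uniformly in $T$, for NAG under strong convexity.

The first bound fails for general smooth convex losses (Attia and Koren, 2021). Quadratic losses thus remain the standard example on which acceleration is stable.

These bounds involve the Lipschitz constant of the loss. A non-affine quadratic has no global Lipschitz constant, so the losses are placed on a bounded domain. Momentum overshoots, however, and the usual way to respect a domain is to project onto it. For gradient descent (GD) this costs nothing, because projection is nonexpansive. This suggests a question: *on which bounded domains do momentum methods remain stable for quadratic losses?*

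One might expect polytopes to be harmful and Euclidean balls to be safe. In fact the shape is irrelevant, and only the dimension matters. Table 1 summarizes the answer.

| Method | No projection (known) | Interval | Any convex body, $d\ge2$ |
|---|---|---|---|
| GD | $O(T/n)$ | $O(T/n)$ (known) | $O(T/n)$ (known) |
| NAG | $O(T^2/n)$ | $\Theta(T^3/n)$ | $e^{\Theta(T)}/n$ |
| NAG, strongly convex | $O(1/n)$ | – | $e^{\Theta(T)}/n$ |
| HB | $O(T/n)$ | – | $e^{\Theta(T)}/n$ for $d=2$ |

*Table 1: Stability over the first $T$ iterates for quadratic losses and large $n$. The last two lower bounds require momentum close to one.*

### 1.1 Related work

**Stability of momentum methods.** The closest result is that of Attia and Koren (2021). They obtain exponential instability from a piecewise quadratic function built along the trajectory, with a new piece for each amplification. In our examples the loss is exactly quadratic, and the domain is arbitrary and fixed in advance. Our one-dimensional lower bound uses their observation that a step which erases a difference in position creates a difference in momentum.

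On the positive side, Attia and Koren (2022) obtain stable acceleration up to logarithmic factors by solving regularized problems to high accuracy. Li and Daescu (2026) revisit the smooth quadratic case with Lyapunov methods. Lei, Wang and Yuan (2026) prove on-average stability for unconstrained stochastic momentum methods.

**Constraints and nonsmooth iterations.** Moursi et al. (2025) show that accelerated and plain projected gradient methods have the same limit for quadratics with affine constraints, and that this can fail on a cone. Bolte, Pauwels and Vaiter (2022) show that the formal derivatives produced by automatic differentiation can diverge for HB on a two-piece quadratic. Neither work concerns uniform stability.

**Impact dynamics.** The mechanical ideas behind our proof are classical. They include horseshoes for bouncing balls (Holmes, 1982), the completely inelastic ball (Mehta and Luck, 1990), and the sensitivity of grazing impacts (Nordmark, 1991). We realize this mechanism in the discrete algorithms, without any regularity assumption on the domain.

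### 1.2 Organization of the paper

Section 2 defines the algorithms and recalls two standard facts. Section 3 states the results, Section 4 draws consequences, and Section 5 discusses their scope. Proofs are in the appendices.

## 2 Preliminaries

### 2.1 Losses and algorithmic stability

Let $\Omega\subset\mathbb R^d$ be a convex body, that is, a compact convex set with nonempty interior. Let $P_\Omega$ be the projection onto it. The starting point $\theta_0$ lies in its interior.

We write $\mathcal Q(\alpha,\beta,L)$ for the quadratic polynomials $l$ that satisfy $\alpha I\preceq\nabla^2l\preceq\beta I$ and are $L$-Lipschitz on $\Omega$. A sample $S$ consists of $n$ losses from this class, and $R_S$ is their average. Define

$$
\mathcal E_{\rm stab}(T,n)=\max_{t\le T}\ \sup_{S,S',\,l}\ |l(\theta_t(S))-l(\theta_t(S'))|,
$$

where $S$ and $S'$ differ in one entry and $l$ ranges over the class. The upper bounds of Chen, Jin and Yu increase with $T$, so taking the maximum over $t$ does not change them.

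### 2.2 Projected momentum methods

Write $\Delta\theta_t=\theta_t-\theta_{t-1}$, with $\Delta\theta_0=0$. Projected NAG with step size $\eta\le1/\beta$ is

$$
y_t=\theta_{t-1}+\mu_t\Delta\theta_{t-1},\qquad q_t=y_t-\eta\nabla R_S(y_t),\qquad \theta_t=P_\Omega(q_t).
$$

The *convex schedule* is $\mu_1=0$ and $\mu_t=(\lambda_{t-1}-1)/\lambda_t$, where $\lambda_1=1$ and $\lambda_t=(1+\sqrt{1+4\lambda_{t-1}^2})/2$. It satisfies $0\le\mu_t\le1$ and $1-\mu_t=(3+o(1))/t$. The *strongly convex schedule* is $\mu_t=(\sqrt\kappa-1)/(\sqrt\kappa+1)$, where $\kappa=\beta/\alpha$.

Projected HB has $\mu_t=\gamma$ and $\eta\beta\le1-\gamma$. It evaluates the gradient at $\theta_{t-1}$ instead of $y_t$.

**Energy.** For all three methods,

$$
\mathcal H_t=\eta R_S(\theta_t)+\tfrac12\|\Delta\theta_t\|^2\quad\text{is nonincreasing.}\tag{1}
$$

For NAG, take $x=\theta_{t-1}$ in the proximal gradient inequality (Beck and Teboulle, 2009),

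$$
\eta R_S(\theta_t)+\tfrac12\|\theta_t-x\|^2\le\eta R_S(x)+\tfrac12\|y_t-x\|^2\qquad(x\in\Omega).
$$

For HB, combine smoothness with $\langle q_t-\theta_t,\Delta\theta_t\rangle\ge0$. Both arguments also apply to a step taken without projection.

**Small curvature.** Let $p_t(\omega)$ be the iterates of unprojected NAG with the convex schedule on $\eta R_S(\theta)=\omega^2\theta^2/2$, started at $1$. Let $p(x)=2J_1(x)/x$, where $J_1$ is the Bessel function. As $\omega\to0$, uniformly for bounded $\omega t$,

$$
p_t(\omega)-p(\omega t)\to0,\qquad \Delta p_t(\omega)/\omega-p'(\omega t)\to0.\tag{2}
$$

This is the scalar case of the limit of Su, Boyd and Candès (2016). Indeed, $-\Delta p_t/\omega^2$ is a weighted sum of the $p_{k-1}$ over $k\le t$. The weights lie in $[0,1]$ and are asymptotic to $(k/t)^3$, so Gronwall's inequality gives (2). The same formula shows that $1-p_t(\omega)\asymp\omega^2t^2$ when $\omega t$ is below a small absolute constant.

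The first two zeros of $p$ are $x_1\approx3.83$ and $x_2\approx7.02$. Its minimum on $[0,\infty)$ is negative and is attained only at $x_*\approx5.136$. For large $x$, the vector $(p,-p')$ has length $\asymp x^{-3/2}$ and angle $x+O(1)$.

## 3 Stability of projected momentum methods

### 3.1 Stability on an interval

**Theorem 1.** *Let $\Omega$ be an interval, and run projected NAG with the convex schedule and $\eta\le1/\beta$ on $\mathcal Q(0,\beta,L)$. For all $T$ and $n$,*

$$
\mathcal E_{\rm stab}(T,n)\le17\,\eta L^2T^3/n .
$$

*Conversely, there is an absolute $c>0$ such that $\mathcal E_{\rm stab}(T,n)\ge c\,\eta L^2T^3/n$ for all large $T$ and all $n\ge n_0(T)$.*

A single grazing contact with an endpoint multiplies a perturbation by order $T$, and the energy inequality rules out a second episode of contact. The proof is in Appendix B.

### 3.2 Stability in dimension two and higher

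Nonexpansiveness gives an exponential upper bound for all three methods. Gradients of the losses are affine, so their norm at $y_t$ is at most $3L$. The distances $d_t$ between two neighboring runs therefore satisfy $d_t\le2d_{t-1}+d_{t-2}+6\eta L/n$, and

$$
\mathcal E_{\rm stab}(T,n)\le3^{T+1}\eta L^2/n.\tag{3}
$$

Our main theorem shows that exponential growth occurs on every domain.

**Theorem 2.** *Fix $\delta>0$. Let $\Omega\subset\mathbb R^d$ be any convex body with $d\ge2$, let $\theta_0$ be any interior point, and put $r=\operatorname{dist}(\theta_0,\partial\Omega)$. Let $L=\beta\operatorname{diam}\Omega$. Consider any of the following methods on $\mathcal Q(\alpha,\beta,L)$:*

- *(a) projected NAG with the convex schedule, $\eta=1/\beta$ and $\alpha=0$;*
- *(b) projected NAG with the strongly convex schedule, $\eta=1/\beta$ and $\kappa\ge\kappa_0(\delta)$;*
- *(c) projected HB with $d=2$, $\alpha=0$, $\gamma_0(\delta)\le\gamma<1$ and $(1-\gamma)/2\le\eta\beta\le1-\gamma$.*

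*There are $c>0$ and $T_0$, depending only on $\delta$ and, in case (c), on $\gamma$, such that for all $n\ge1$ and $T\ge T_0$,*

$$
\mathcal E_{\rm stab}(T,n)\ \ge\ c\,\beta r^2\min\left\{\frac{e^{cT}}n,\ n^{-\delta}\right\}.
$$

The training losses in the proof are strongly convex and share a minimizer on $\partial\Omega$. Their Hessians have a slow eigenvector that is nearly normal to the boundary and a fast one that is nearly tangent to it.

As the fast coordinate oscillates, the smallest feasible value of the slow coordinate moves up and down. The slow coordinate therefore behaves like a ball on a vibrating floor. A modest change in its launch speed shifts its landing by many periods of the floor. Each of these periods offers the whole range of launch speeds again, so the amplification can be repeated indefinitely. The proof is in Appendix A.

### 3.3 Stability of FISTA for the Lasso

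Now let the losses be $\frac12(\langle x,\theta\rangle-y)^2$, with $x\in\mathbb R^2$, $\|x\|\le1$ and $|y|\le1$. FISTA minimizes $R_S(\theta)+\lambda\|\theta\|_1$ by using the convex schedule with $\eta=1$, and replacing $P_\Omega$ with soft thresholding at level $\lambda$.

**Theorem 3.** *For every $\delta>0$ and every $0<\lambda\le\lambda_0(\delta)$, there are $c>0$ and $T_0$ such that FISTA started at zero satisfies*

$$
\mathcal E_{\rm stab}(T,n)\ge c\min\{e^{cT}/n,\ n^{-\delta}\}\qquad(n\ge2,\ T\ge T_0).
$$

The proof is in Appendix C.

## 4 Consequences

### 4.1 The trade-off in the convex setting

The trade-off of Chen, Jin and Yu pairs stability $s(T)/n$ with optimization error of order at least $1/s(T)$. On quadratics, unprojected NAG has $s(T)\asymp T^2$ and error $O(1/T^2)$. Projected NAG has the same convergence rate. By Theorem 2 and (3), however, its best nondecreasing $s(T)$ is $e^{\Theta(T)}$, even on a disc with the method started at the center.

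### 4.2 The strongly convex setting

Under strong convexity, both the exact minimizer and projected GD have stability $O(1/n)$. Theorem 2(b) shows that no such bound holds uniformly in time for projected NAG.

Some negative power of $n$ must remain in that lower bound. Linear convergence bounds the distance between neighboring runs at time $t$ by $O(1/n+e^{-t/(2\sqrt\kappa)})$. Combining this with (3) gives

$$
\sup_T\mathcal E_{\rm stab}(T,n)=O(n^{-c/\sqrt\kappa})
$$

for an absolute $c>0$. The time-uniform stability thus decays polynomially in $n$, with an exponent that tends to zero as $\kappa\to\infty$.

## 5 Discussions

Our theorems do not contradict the bounds of Chen, Jin and Yu for the unprojected recursion. They show that those bounds depend on the iteration being linear, which a quadratic loss alone does not ensure.

The lower bounds concern worst-case samples and do not imply large generalization error. The examples for Theorems 2 and 3 also violate strict complementarity. For constraints, this is the situation of noiseless regression with the radius set to the norm of the true parameter. Whether an average-case polynomial bound holds under label noise is open. That question matters for risk estimates built from derivatives of FISTA iterates, such as those of Bellec and Tan (2024).

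We have not determined the best base of the exponential. For $d>2$, we have not treated HB or step sizes below $1/\beta$.

## References

- A. Attia and T. Koren (2021). Algorithmic instabilities of accelerated gradient descent. arXiv:2102.02167.
- A. Attia and T. Koren (2022). Uniform stability for first-order empirical risk minimization. arXiv:2207.08257.
- A. Beck and M. Teboulle (2009). A fast iterative shrinkage-thresholding algorithm for linear inverse problems. *SIAM J. Imaging Sci.* 2.
- P. Bellec and K. Tan (2024). Uncertainty quantification for iterative algorithms in linear models with application to early stopping. arXiv:2404.17856.
- J. Bolte, E. Pauwels and S. Vaiter (2022). Automatic differentiation of nonsmooth iterative algorithms. *NeurIPS*.
- O. Bousquet and A. Elisseeff (2002). Stability and generalization. *JMLR* 2.
- Y. Chen, C. Jin and B. Yu (2018). Stability and convergence trade-off of iterative optimization algorithms. arXiv:1804.01619.
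- P. Holmes (1982). The dynamics of repeated impacts with a sinusoidally vibrating table. *J. Sound Vib.* 84.
- Y. Lei, Z. Wang and X. Yuan (2026). Stochastic gradient descent with momentum is algorithmically stable. arXiv:2605.28517.
- D. Li and D. Daescu (2026). A unified Lyapunov-IQC framework for uniform stability of smooth quadratic first-order accelerated optimizers. arXiv:2605.08488.
- A. Mehta and J. M. Luck (1990). Novel temporal behavior of a nonlinear dynamical system: the completely inelastic bouncing ball. *Phys. Rev. Lett.* 65.
- W. Moursi, A. Naguib, V. Pavlovic and S. Vavasis (2025). Accelerated proximal gradient methods in the affine-quadratic case: strong convergence and limit identification. arXiv:2511.06560.
- A. Nordmark (1991). Non-periodic motion caused by grazing incidence in an impact oscillator. *J. Sound Vib.* 145.
- W. Su, S. Boyd and E. Candès (2016). A differential equation for modeling Nesterov's accelerated gradient method. *JMLR* 17.

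## Appendix A. Proof of Theorem 2

### A.1 The construction

Translate, rotate and rescale so that $\theta_0=e_1$ and the origin is a nearest boundary point. Then $\Omega$ contains the unit ball centered at $e_1$ and lies in $\{\langle e_1,\theta\rangle\ge0\}$. For a small angle $\rho$, put

$$
e_u=\cos\rho\,e_1+\sin\rho\,e_2,\qquad e_s=-\sin\rho\,e_1+\cos\rho\,e_2 .
$$

Write $\theta=(u,s,z)$ in the basis $e_u,e_s,e_3,\dots,e_d$, so that $\theta_0=(\cos\rho,-\sin\rho,0)$. For $M\in[M_0,2M_0]$, let $\omega=M\varepsilon$, and let $\theta_t(M)$ be the run on

$$
l_M(\theta)=\frac1{2\eta}\left(\varepsilon^2u^2+\omega^2s^2+\|z\|^2\right).
$$

In this appendix, $c$ and $C$ are positive absolute constants. We choose parameters in the following order: a large absolute constant $V$, a large $M_0$, a small $\varepsilon$, and a small $\rho$. The constants $c,C$ do not depend on $V$. A term $o(1)$ can be made arbitrarily small by the last three choices, uniformly in everything else. In particular, $\omega^2=o(\varepsilon)$.

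In case (b), take $\kappa_0=16/\varepsilon^2$. In case (c), take $\varepsilon=2(1-\gamma)$, which is small when $\gamma$ is close to one. In all cases $\omega^2\le\eta\beta/2$ and $l_M\in\mathcal Q(\alpha,\beta,L)$.

**Proposition 4.** *There is an absolute $c_0>0$ with the following property. Put $m=\lfloor c_0M_0\rfloor$. There are $k_0$ and $c_1>0$, depending only on $M_0,\varepsilon,\rho$, such that for every $k\ge k_0$ some $M<M'$ satisfy*

$$
M'-M\le M_0m^{-k},\qquad \max_{t\le10(k+1)/\varepsilon}\|\theta_t(M)-\theta_t(M')\|\ge c_1e^{-30k}.
$$

We first deduce the theorem. Start from $n$ copies of $l_M$. In

$$
K=\left\lceil 2n\varepsilon^2(M'^2-M^2)/(\eta\beta)\right\rceil\le\min\{n,\ 1+nm^{-k}\}
$$

of them, raise the Hessian eigenvalue along $e_s$ by at most $\beta/2$, so that the average becomes $l_{M'}$. The modified losses remain in the class. One of these $K$ replacements moves some iterate by at least $c_1e^{-30k}/K$.

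For a unit vector $e$, the two test losses $\frac\beta2\|\theta-\theta_0\pm e\|^2$ belong to the class and differ by $2\beta\langle e,\theta-\theta_0\rangle$. Choose $e$ along the displacement and undo the rescaling. For $T\ge10(k+1)/\varepsilon$ we obtain

$$
\mathcal E_{\rm stab}(T,n)\ge\frac{c_1\beta r^2e^{-30k}}{1+nm^{-k}}.\tag{4}
$$

Choose $M_0$ so that $\log m\ge\max\{31,30/\delta\}$. Taking $k$ to be the smaller of $\lfloor\varepsilon T/10\rfloor-1$ and $\max\{k_0,\lceil\log n/\log m\rceil\}$ proves Theorem 2. It remains to prove Proposition 4.

### A.2 The ball and the floor

**The boundary.** Near the origin, $\Omega=\{u\ge W(s,z)\}$ for a convex function $W$. The inner ball and the outer half-space give

$$
0\le W(s,z)-s\tan\rho\le0.6\,\|(s,z)\|^2\qquad\text{for }\|(s,z)\|\le1/4.
$$

By convexity, every $g\in\partial W(s,z)$ satisfies

$$
\|g-(\tan\rho,0)\|\le3\|(s,z)\|\qquad\text{for }\|(s,z)\|\le1/8.\tag{5}
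$$

We will always have $\|(s_t,z_t)\|\le1.2\rho$. Up to the first launch defined below, this follows from the estimates in A.3 and A.5. Afterwards it follows from (1), as we check below. In this region $\|g\|\le6\rho$. The function $W(\cdot,0)$ is nonpositive for $s\le0$ and has slopes in $[\rho,6\rho]$ for $s\ge0$.

**Equations of motion.** Call $u_t$ the height of the *ball* and $w_t=W(s_t,z_t)$ the height of the *floor*. The gradient step annihilates $z$, which is absent in case (c). The projection adds an inward normal $N_t(1,-g_t)$, with $N_t\ge0$ and $g_t=(g_t^s,g_t^z)\in\partial W(s_t,z_t)$. Thus

$$
\begin{aligned}
\Delta u_t&=(1-f_t)\Delta u_{t-1}-\varepsilon^2u_{t-1}+N_t,\\
\Delta s_t&=(1-f'_t)\Delta s_{t-1}-\omega^2s_{t-1}-g^s_tN_t,\qquad z_t=-g^z_tN_t.
\end{aligned}\tag{6}
$$

The frictions $f_t,f'_t$ equal $1-\mu_t+O(\omega^2)$. They lie in $[0,\varepsilon]$ at all times in cases (b) and (c), and for $t\ge3.5/\varepsilon$ in case (a).

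A step is a *push* if $N_t>0$ and is *free* otherwise. We always have $u_t\ge w_t$, with equality at a push. Therefore

$$
N_t>0\quad\Longrightarrow\quad\Delta u_t\le\Delta w_t.\tag{7}
$$

**Polar coordinates.** Write

$$
(s_t,-\Delta s_t/\omega)=a_t(\cos\varphi_t,\sin\varphi_t),\qquad (\Delta u_t/\varepsilon,u_t)=b_t(\cos\chi_t,\sin\chi_t).
$$

Angles are lifted to $\mathbb R$, continuously in $M$ and with small increments in $t$. When the frictions lie in $[0,\varepsilon]$, expanding (6) and using (1) shows that a free step satisfies

$$
|\Delta\varphi_t-\omega|\le0.6\varepsilon,\qquad|\Delta\chi_t-\varepsilon|\le0.6\varepsilon,\qquad \Delta\log a_t,\ \Delta\log b_t\in[-2\varepsilon,0].\tag{8}
$$

The floor has a *crest* when $\varphi\in2\pi\mathbb Z$. Its *envelope* is $E_t=W(a_t,0)\in[\rho a_t,6\rho a_t]$. A free step lowers the envelope by at most $13\varepsilon E_t$. A step is free whenever its unprojected update has $E\le u\le1$.

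We interpolate sequences linearly in $t$. Bars denote a *free continuation*, obtained by setting all subsequent $N_t$ to zero.

**Landings.** A closed interval $I$ of parameters *lands* if the following holds. For each $M\in I$, a stretch of the run agrees with a free motion that depends continuously on $M$. This motion stays above its envelope until it crosses it at a real time $t^*(M)$, with downward speed $U=-\Delta\bar u$ satisfying

$$
20\varepsilon\bar E\le U\le C\varepsilon\bar a/\rho.\tag{9}
$$

The crossing is transversal, so the *landing phase* $\Psi(M)=\bar\varphi_{t^*}$ is continuous.

**Launches.** An interval $I$ is *launched at phase $\Phi$* if, for each $M\in I$, the first integer time $\tau$ with $\varphi_\tau\ge\Phi$ satisfies

$$
E_\tau\le u_\tau\le2E_\tau,\qquad V\le\frac{\Delta u_\tau}{\varepsilon E_\tau}\le2V^2.
$$

We also require this last ratio, the *launch speed*, to be at most $2V$ at one endpoint of $I$ and at least $V^2$ at the other.

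We need three lemmas.

**Lemma 5 (landing).** *Suppose that $I$ lands and that $\Psi(I)$ contains $B_j=[2\pi j-\frac12,\,2\pi j+\frac12]$. Then some closed interval in $\Psi^{-1}(B_j)$ is launched at phase $2\pi j+1$. The launch occurs $O(1/\omega)$ steps after the landing, and the intervening pushes sum to at most $2U+C\omega E$.*

**Lemma 6 (flight).** *Suppose that $I$ is launched, and that both $M$ and the launch time are constant on $I$ up to a factor $1+o(1)$. Then $I$ lands within $8/\varepsilon$ steps, with $U\le CV^2\varepsilon E$. The landing phases at its endpoints differ by at least $cM_0/V$.*

**Lemma 7 (first landing).** *The interval $[M_0,2M_0]$ lands at time $(x+o(1))/\varepsilon$ with $\Psi(M)=(x'+o(1))M$, where $x,x'\in[\frac12,8]$ do not depend on $M$.*

Lemmas 5 and 6 are stated and used only at times when the frictions lie in $[0,\varepsilon]$.

**Proof of Proposition 4.** Lemmas 7 and 5 give a launched interval $I_0$. On it, $M$ and the launch time are constant up to a factor $1+o(1)$. At the launch,

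$$
\mathcal H=(1+o(1))\omega^2a^2/2,\qquad a\le(1+o(1))\rho.
$$

By (1), at all later times $a_t\le1.1\rho$, $\|z_t\|=o(\rho)$ and $|u_t|\le2M\rho$. This justifies the local description (6) from then on.

Suppose that $I_k$ is launched and meets the hypotheses of Lemma 6. Its landing phases cover at least $m=\lfloor c_0M_0\rfloor$ of the intervals $B_j$. Lemma 5 gives $m$ disjoint launched subintervals, and we let $I_{k+1}$ be the shortest.

The pushes in this landing sum to $O(\rho a)$, so they change $(\omega s,\Delta s)$ by only $O(\rho^2a)$. Every step of the stage therefore has

$$
|\Delta\varphi_t-\omega|\le\varepsilon,\qquad|\Delta\log a_t|\le3\varepsilon.
$$

All parameters in $I_{k+1}$ have gained the same phase since the first launch, up to $O(\omega)$. Their launch times thus agree up to a factor $1+o(1)$, uniformly in $k$, and the induction continues.

Consequently $|I_k|\le M_0m^{-k}$. The launch of $I_k$ occurs by time $9(k+1)/\varepsilon$, and the amplitude loses at most a factor $e^{27k}$ between the first launch and this one.

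Let $M,M'$ be the endpoints of $I_k$, and fix a time $t_1$ in the free stretch preceding the first landing. The iterates up to $t_1$ are Lipschitz in $M$, uniformly in $\Omega$, because projection is nonexpansive. For $k\ge k_0$, the two lifted phases at $t_1$ therefore differ by less than one.

Suppose that the two runs stay within $c_1e^{-30k}$ of each other. For small $c_1$, this distance is at most $\varepsilon^3\rho a_t$ from $t_1$ through the launch. The lifted phases then agree to within $o(\omega)$ throughout, so the launch times differ by at most one. The step after a launch is free, so the launch speeds differ by $o(1)$. But one is at most $2V$ and the other is at least $V^2$, a contradiction. ∎

We now prove the three lemmas.

### A.3 Proof of Lemma 5

Take $j=0$. Shrink $I$ so that $\Psi$ maps it onto $[-\frac12,\frac12]$, with endpoints going to endpoints. Consider the $O(1/\omega)$ steps from $t^*$ until $\bar\varphi=3/2$. In this proof, "phase" means $\bar\varphi$. Write $a,E$ for the values of $\bar a,\bar E$ at $t^*$. They vary by a factor $1+O(1/M)$ in this window.

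**The floor is barely disturbed.** We claim that throughout the window

$$
\Delta u_t\le C\omega E,\qquad \sum N_t\le2U+C\omega E,\qquad |\Delta s_t-\Delta\bar s_t|+\|z_t\|\le C\varepsilon a.\tag{10}
$$

These bounds follow together by induction on $t$. The third gives $|\Delta w_t|\le7\omega E$, and then (7) gives the first, along with $0<u_t\le CE$. Summing the first line of (6) gives the second. By (9), the total impulse on $(s,z)$ is then at most $6\rho(2U+C\omega E)\le C\varepsilon a$. Free steps do not increase $\omega^2s^2+(\Delta s)^2$, so this gives the third. Within a single step, $N_t$ affects $w_t$ by only $O(\rho^2N_t)$, which can be absorbed.

We use two consequences of (10).

1. At $i$ steps after the first push, $|w_t-W(\bar s_t,0)|\le C\varepsilon E(i+1)$.
2. At phases in $[C/M,3/2]$, we have $\Delta w_t<0$. By (6) and (7), a push in this range leaves the ball's velocity negative. A negative velocity in this range stays negative for the rest of the window.

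Let $X(M)$ be the value of $\Delta u/(\varepsilon E)$ at phase $1$. It is continuous in $M$. By consequence 2, $X<0$ at the endpoint where $\Psi=\frac12$.

**A slow exit requires a late first push.** Suppose that $X\le2V^2$. By (6), an upward velocity can lose only a fraction $O(1/M)$ and an amount $O(\varepsilon E/M)$ within the window. Hence $\Delta u_t\le3V^2\varepsilon E$ up to phase $1$.

Suppose the first push occurs at phase $-\sigma<0$. The ball is then at least $c\sigma^2E-C\varepsilon E$ below the envelope. At the crest, $O(\sigma/\omega+1)$ steps later, it must be on or above the floor. Consequence 1 gives

$$
c\sigma^2\le CV^2(\sigma/M+\varepsilon).
$$

Since $\varepsilon\le M^{-2}$, we conclude that

$$
X\le2V^2\quad\Longrightarrow\quad\text{there is no push before phase }-CV^2/M.\tag{11}
$$

Now take the endpoint where $\Psi=-\frac12$, and suppose that $X\le2V^2$. By (9) and (11), the ball falls freely to at least $E/(3M)$ below the envelope by phase $-CV^2/M$. It regains at most $CV^4E/M^2$ before the crest. At the crest the floor is within $CV^2E/M^2$ of the envelope. For large $M_0$ this contradicts $u\ge w$. Thus $X>2V^2$ at this endpoint.

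**The launched interval.** By continuity, $X$ maps some closed subinterval onto $[1.5V,1.5V^2]$, with endpoints going to endpoints. Fix $M$ in it.

Since $X>0$, consequence 2 shows that the ball is free and rising at phases in $[C/M,0.9]$. It is then out of reach of the floor until phase $3/2$. Its velocity on $[C/M,3/2]$ is therefore $(1+o(1))X\varepsilon E$. By (11) and consequence 1, its height at phase $C/M$ is within $CV^4E/M^2$ of the envelope or above it.

By (10), the true phase and envelope are $\bar\varphi+O(1/M)$ and $(1+O(1/M))E$, with constants independent of $V$. When the true phase reaches $1$, the ball has risen by at least $VE/M$ since phase $C/M$. For large $V$ it is therefore above the true envelope. Its height is also $(1+o(1))E$, because its upward velocity never exceeded $3V^2\varepsilon E$. The subinterval is launched. ∎

### A.4 Proof of Lemma 6

Continue the motion freely from the launch time $\tau$, and let $X\in[V,2V^2]$ be the launch speed. Locally in $M$, the time $\tau$ changes by at most one, and the step after a launch is free. The continuation is therefore continuous in $M$.

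By (8), $\bar\chi$ reaches $\pi$ within $8/\varepsilon$ steps. During that time $\bar E\asymp E_\tau$ and $\bar b\asymp XE_\tau$. The ball stays above the nonincreasing envelope while it rises. When it descends through heights in $[0,E_\tau]$, its speed is $\asymp X\varepsilon E_\tau$. For large $V$ it therefore crosses the envelope exactly once, with (9) satisfied and $U\le CV^2\varepsilon E$.

At the crossing, $\pi-\bar\chi\asymp\bar E/\bar b\asymp1/X$. The slow endpoint thus lands at an angle at most $\pi-c/V$, and the fast endpoint at an angle at least $\pi-C/V^2$.

Compare the two endpoints after equal numbers of steps from their launches. The slow one starts at the larger angle, since $\arctan(1/(2V))>2/V^2$. Their frictions differ by $o(\varepsilon)$. For constant momentum they are equal, and in case (a) this follows from $1-\mu_t=(3+o(1))/t$ and the hypothesis on launch times.

The one-step map on angles is increasing, has Lipschitz constant $1+O(\varepsilon)$, and is Lipschitz in the friction. Hence $\bar\chi_{\rm slow}\ge\bar\chi_{\rm fast}-o(1)$ throughout the flight. By (8), the fast flight lasts longer by at least

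$$
\frac{c/V-C/V^2-o(1)}{1.6\,\varepsilon}\ge\frac{c}{2V\varepsilon}
$$

steps. Both flights last at most $8/\varepsilon$ steps and start at phase $\Phi+O(\omega)$. Their phase speeds agree up to a factor $1+o(1)$ and are at least $(M_0-1)\varepsilon$. The claimed difference of landing phases follows. ∎

### A.5 Proof of Lemma 7

**Constant momentum.** In cases (b) and (c), the ball starts at $\chi=\pi/2$ with $b=\cos\rho$. Its free motion does not depend on $M$. By (8), it reaches zero at a time $x/\varepsilon$ with $x\in[\frac12,4]$, at speed $\asymp\varepsilon$. Until then $a_t\asymp\rho$ and $E_t=O(\rho^2)$. The ball thus lands within a step of that time, (9) holds, and $\Psi=(x+o(1))M$.

**The convex schedule.** In case (a), the first impact resets the phase of the floor, so we use the landing that follows it. Until the first push,

$$
u_t=\cos\rho\;p_t(\varepsilon),\qquad s_t=-\sin\rho\;p_t(\omega).
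$$

By (2), that push occurs at a time $t_c=(x_1+o(1))/\varepsilon$. The ball arrives with speed $(v+o(1))\varepsilon$, where $v=|p'(x_1)|$. The amplitude of $s$ is then $O(\rho M^{-3/2})$.

At times $t_c$ and $t_c+1$ the ball has height $O(\rho^2)$. It is on the floor at the first, and by (7) its unprojected height at the second is at most $O(\rho^2)$. Thus (6) gives

$$
N_{t_c}+N_{t_c+1}=(v+o(1))\varepsilon.
$$

By (5) and (6), during these steps $\|(s,z)\|=O(\rho M^{-3/2})$ and $g=(\rho,0)+o(\rho)$. They therefore change $\Delta s$ by $-(v+o(1))\rho\varepsilon$, which dominates its earlier size $O(\rho\varepsilon M^{-1/2})$. After the impact,

$$
a=(v+o(1))\rho/M,\qquad\varphi=\pi/2+o(1).
$$

Pushes during the next $O(1/\omega)$ steps have size $O(\rho^2)$, and their effect on $s$ is negligible.

Let $E$ be the new envelope. The ball has height $o(E)$ at $t_c$. At the next crest, fewer than $5/\omega$ steps later, its height is at least $(1-o(1))E$. Its upward speed must therefore reach $\omega E/6$. By (6) it keeps almost all of this speed for the next $O(1/\omega)$ steps, and by (7) its speed stays below $C\omega E$. At time $t_c+10/\omega$ it is thus above the envelope, with $\chi=O(1/M)$.

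The free solution $-p_t(\varepsilon)$ also has angle $o(1)$ at that time. The two angles remain within $o(1)$ of each other, so the ball lands at time $(x_2+o(1))/\varepsilon$ with speed $\asymp\omega E$. This satisfies (9). The flight is the free continuation from the common time $\lceil4/\varepsilon\rceil$, so it is continuous in $M$. Finally, (8) gives $\Psi=(x_2-x_1+o(1))M$. ∎

## Appendix B. Proof of Theorem 1

Write $\Omega=[B_-,B_+]$, and call step $t$ *clipped* if $q_t\notin\Omega$.

### B.1 Upper bound

Let $F$ be a convex $\beta$-smooth quadratic, and put $h=1-\eta F''\in[0,1]$. We first show that the clipped steps of a run on $F$ are consecutive.

By symmetry, suppose that the first clipped step is at $B_+$. Let $t$ be the first time with $q_t>B_+$ and $q_{t+1}\le B_+$. If there is no such time, the claim holds. With $g=\eta F'(B_+)$,

$$
v:=q_{t+1}-B_+=h\mu_{t+1}\Delta\theta_t-g,\qquad\Delta\theta_t\ge0.
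$$

If $g\le0$, then $g=v=0$, and all later $q$'s equal $B_+$.

Suppose that $g>0$. Applying (1) to unprojected steps gives $F(q_k)\le F(\theta_0)$ for all $k$. In particular $F(B_+)<F(q_t)\le F(\theta_0)$, so $F$ is strictly decreasing to the left of $\theta_0$. No step is therefore ever clipped at $B_-$. Moreover $v\in[-g,0]$, and so

$$
\mathcal H_{t+1}-\eta F(B_+)=gv+\tfrac{2-h}2v^2\le v(g+v)\le0.
$$

All later steps have $F(q_k)\le F(B_+)$, and hence $q_k\le B_+$. This proves the claim.

Now interpolate linearly between $R_S$ and $R_{S'}$. The iterates are continuous and piecewise polynomial in the interpolation parameter. Outside finitely many parameter values, their derivatives $D_t$ vanish at clipped steps and otherwise satisfy

$$
D_t=h(D_{t-1}+\mu_t\Delta D_{t-1})+e_t,\qquad|e_t|\le\bar e:=6\eta L/n.
$$

By (1), an unclipped step increases $((1-h)D_t^2+(\Delta D_t)^2)^{1/2}$ by at most $\sqrt2\,\bar e$. Before the clipped block, this gives $|D_t|\le\sqrt2\,T^2\bar e$.

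At the end of the block, $D_t=0$ and $|\Delta D_t|\le\sqrt2\,T^2\bar e$. Afterwards $|\Delta D_t|\le2\sqrt2\,T^2\bar e$, and so $|D_t|\le2\sqrt2\,T^3\bar e$. Integrating over the parameter and multiplying by $L$ proves the bound, since $12\sqrt2<17$.

### B.2 Lower bound

Choose $\omega=(6+o(1))/T$ so that $p_0(\omega),\dots,p_T(\omega)$ are distinct. This excludes only finitely many values, since these polynomials have different degrees. By (2), their minimum $p_*<0$ occurs at a time $t_*$ with $t_*/T\to x_*/6\approx0.856$.

Let $S$ consist of copies of $l(\theta)=\omega^2(\theta-\zeta)^2/(2\eta)$, where $\zeta\in(\theta_0,B_+)$ solves

$$
\zeta+(\theta_0-\zeta)p_*=B_+.
$$

Up to time $T$, the run is never clipped and touches the boundary only at $t_*$.

Form $S'$ by replacing one copy with $l(\theta)-L\theta/2$. For large $T$ both losses belong to the class. The replacement raises the minimizer by $\xi=\eta L/(2n\omega^2)$. For large $n$, exactly one step up to time $T$ is now clipped, namely $t_*$, by the amount $(1-p_*)\xi$. Hence

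$$
\theta_T(S')-\theta_T(S)=\xi\,\big(1-p_T-(1-p_*)G_T\big),
$$

where $G_{t_*-1}=0$, $G_{t_*}=1$, and $\Delta G_t=\mu_t(1-\omega^2)\Delta G_{t-1}-\omega^2G_{t-1}$ for $t>t_*$.

As long as $\Delta G$ stays in $[0,1]$, we have $G_{t_*+k}\le k+1$. Induction then gives, for $t_*\le t\le T$,

$$
1\ge\Delta G_t\ge(x_*/6)^3-(6-x_*)^2/2-o(1)>1/5.
$$

Thus $G_T\ge T/40$, and the two outputs differ by at least $c\,\eta LT^3/n$. The test loss $L\theta$ completes the proof. ∎

## Appendix C. Proof of Theorem 3

**Reduction to a quadrant.** Let $\theta^*=(0,\varsigma)$ with $\varsigma>0$, let $0\prec A\preceq I$, and suppose that

$$
\nabla R_S(\theta)=A(\theta-\theta^*)-\lambda\mathbf 1.\tag{12}
$$

FISTA then applies soft thresholding to $q_t+\lambda\mathbf 1$, where $q_t=y_t-A(y_t-\theta^*)$. The result is the positive part of $q_t$, provided both coordinates of $q_t$ are at least $-2\lambda$.

Projected NAG on the nonnegative quadrant, started at zero, is homogeneous in $\varsigma$ and is bounded by (1). For small $\varsigma$ it therefore coincides with FISTA at all times. By homogeneity, it suffices to analyze the quadrant problem with $\varsigma=\rho$.

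**The first landing.** Move the origin to $\theta^*$, and let $e_2$ point toward the starting point. The constraints become $\langle e_1,\theta\rangle\ge0$ and $\langle e_2,\theta\rangle\le\rho$. Take $A=\nabla^2l_M$ as in A.1. Then $W(s)=s\tan\rho$, and the free motion is

$$
u_t=\rho\sin\rho\;p_t(\varepsilon),\qquad s_t=\rho\cos\rho\;p_t(\omega).
$$

It respects the second constraint because $|p_t|\le1$. It respects the first exactly when $p_t(\varepsilon)\ge p_t(\omega)$.

For $\omega t\le c$, this inequality follows from $1-p_t(\omega)\asymp\omega^2t^2$. For $\omega t\ge c$, the value $p_t(\omega)$ is bounded away from one, so the inequality persists until $\varepsilon t$ reaches a small constant. From then on the envelope is $\asymp\rho^2M^{-3/2}$, and the ball stays above it until time $(x_1+o(1))/\varepsilon$.

At that time $U\asymp\varepsilon\rho^2$ and $a\asymp\rho M^{-3/2}$, so (9) holds. By (2), $\Psi=(x_1+o(1))M$. This is the conclusion of Lemma 7. Since $a=o(\rho)$, estimates (10) and (1) keep the second constraint inactive thereafter. Proposition 4 follows as before.

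**The regression sample.** For a unit vector $e$, the observation $x=\xi e$, $y=\xi\langle e,\theta^*\rangle+\nu/\xi$ has loss gradient

$$
\xi^2\langle e,\theta-\theta^*\rangle e-\nu e.
$$

Take $n_u=\lfloor n/2\rfloor$ observations with $e=e_u$, $\xi^2=n\varepsilon^2/n_u$ and $\nu=n\lambda\langle e_u,\mathbf 1\rangle/n_u$. Take the other $\lceil n/2\rceil$ in the same way, with $e_s$ and $\omega$. Then (12) holds. All labels are bounded by $\varsigma+C\lambda/\varepsilon\le1$ when $\lambda$ is small.

To pass from $M$ to $M'$, raise $\xi^2$ by at most $1/2$ in $K\le1+nm^{-k}$ observations of the second group, keeping $\nu$ fixed. For a unit feature vector $x$, the test losses with labels $\pm1$ differ by $2\langle x,\theta\rangle$. We obtain (4) up to a constant factor, and the choice of $k$ made there proves the theorem. ∎
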